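\documentclass[11pt,letterpaper]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\def\M{\mathcal{M}}
\def\J{\mathcal{J}}
\def\eps{\varepsilon}
\def\PCR{\mathrm{PCR}}
\def\Res{\mathrm{Res}}
\DeclareMathOperator{\cl}{cl}

\title{Proof size thresholds for $k$-CNF formulas with bounded variable intersections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A $k$-CNF formula is $\alpha$-intersecting if no two of its clauses have more than $\alpha$ variables in common. Let $\alpha$ be fixed. The least number of variables in an unsatisfiable formula of this kind is known to be $\mu_n=\tilde\Theta(2^{k/\alpha})$, so exhaustive search refutes some of these formulas in about $2^{\mu_n}$ steps. We ask whether any of them has a much shorter refutation. We show that every treelike resolution refutation has size at least $2^{\mu_n^{1-o(1)}}$, and that the same optimal bound holds for general resolution whenever the formula has $2^{o(k^2)}$ clauses. For formulas of arbitrary size we prove a lower bound of $2^{2^{\Omega(k/d)}}$ in a system that contains $d$-DNF resolution and polynomial calculus with resolution over any field, for all $d$ up to a small multiple of $\sqrt k$. This bound needs only a condition on codegrees, so it also covers van der Waerden and Hales--Jewett formulas. The best earlier bound, due to Scheder, was $2^{2^{k/2-1}}$ for treelike resolution and $\alpha=1$.
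\end{abstract}

\section{Introduction}

The complete formula on $k$ variables is unsatisfiable, and a case distinction with $2^k$ cases shows this. Its clauses overlap as much as possible. Unsatisfiability is much harder to achieve in an \emph{$\alpha$-intersecting} formula, where two clauses may have at most $\alpha$ variables in common. Chandrasekaran, Goyal and Haeupler \cite{CGH} measured this difficulty by thresholds for the number of variables, clauses and clause intersections. For fixed $\alpha$, the threshold for the number of variables is $\mu_n=\tilde\Theta(2^{k/\alpha})$.

The formulas that attain these thresholds are unsatisfiable because of a count over all assignments. It is noted in \cite{CGH} that this count stands in the way of an efficient construction. The inductive constructions, whose unsatisfiability is easy to follow, have tower-type size \cite{Scheder10}. This suggests one more threshold, the least \emph{size of a refutation} of an $\alpha$-intersecting $k$-CNF. Exhaustive search on an extremal formula gives an upper bound of about $2^{\mu_n}$. To do better, one is free to design a larger formula for the sole purpose of being easy to refute.

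We show that for treelike resolution this freedom is of essentially no use: the threshold is $2^{\mu_n^{1+o(1)}}$. The same is true for general resolution among formulas with up to $2^{o(k^2)}$ clauses, a range that goes far beyond the $2^{O(k)}$ clauses of the extremal formulas. With no limit on the formula, we show that the threshold is doubly exponential in $k$ even for polynomial calculus with resolution and for $d$-DNF resolution with fixed $d$. In this last result we do not determine the constant in the top exponent.

The standard lower bound methods meet two obstacles here. First, an $\alpha$-intersecting formula need not be an expander, since $v$ variables can carry $v^{\alpha+1}/k^{O(1)}$ clauses. Second, it can have any number of variables, which makes the usual relations between size and width or degree useless.

Our proofs start from a random assignment $\sigma$. Few of the clauses that a refutation examines at one time are nearly falsified by $\sigma$, and we repair those by flipping variables. The danger is that the refutation remembers the flips and collects them until they falsify another clause. We prevent this with a weight function that marks a small set of variables as protected. Every nearly falsified clause is repaired before it becomes covered by protected variables.

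\section{Related work}

The thresholds of \cite{CGH} build on the work of Erd\H{o}s and Lov\'asz \cite{EL} on linear hypergraphs. The threshold for the number of clauses was found earlier and independently by Scheder \cite{Scheder08}. The closest work to ours is Scheder's paper \cite{Scheder10}. Using a random walk down the proof, he showed that treelike resolution needs size $2^{2^{k/2-1}}$ for every unsatisfiable $k$-CNF in which two clauses share at most one literal. He conjectured a doubly exponential bound for general resolution on linear ($1$-intersecting) formulas. Theorem~\ref{thm:tree} adds repair steps to his walk and, for linear formulas, replaces $k/2$ by the optimal $(1-o(1))k$. The conjecture is a special case of Theorem~\ref{thm:pcr}.

The size--width relation \cite{BW} and the size--degree relation \cite{IPS} give nothing once the number of variables exceeds the square of the width or degree. Resolution lower bounds beyond this range are known for particular formulas, notably the weak pigeonhole principle \cite{Raz,Razborov,RNRS}. Those proofs use the matching structure of the formula.

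Several of our ingredients are borrowed. Treating nearly falsified clauses separately goes back to Beck \cite{Beck}, and exponential weights to Erd\H{o}s and Selfridge \cite{ES}. We use the game view of resolution width \cite{AD} and random restrictions as in \cite{BP}. Lemma~\ref{lem:support} rests on the sunflower argument of Erd\H{o}s and Rado \cite{ER} and takes the place of the switching lemma of \cite{SBI}. Section~\ref{sec:pcr} follows the reduction operator method of Alekhnovich and Razborov \cite{AR}, as developed in \cite{MN,CRNPR}. That method normally bounds degree. Our closure operator depends on the refutation, and this is what lets it bound size. The system $\PCR_d$ below is a semantic form of the one introduced by Galesi and Lauria \cite{GL}.

\section{Preliminaries}

A {\bfseries clause} is a set of literals on distinct variables. In a $k$-CNF $F$ with variable set $V$, every clause has exactly $k$ literals. When a clause is compared with a set of variables, it stands for its own set of variables. We say that $F$ has {\bfseries $t$-codegree} at most $q$ if no $t$ variables occur together in more than $q$ clauses. Thus $F$ is {\bfseries $\alpha$-intersecting} exactly if its $(\alpha+1)$-codegree is at most $1$. For a given $t\ge2$ and $X\subseteq V$ put
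\[
\Gamma(X)=\{C\in F: |C\cap X|\ge t\},\qquad N(X)=X\cup\bigcup_{C\in\Gamma(X)}C .
\]
For $\alpha$-intersecting formulas we take $t=\alpha+1$, so that $|\Gamma(X)|\le|X|^t$.

For an assignment $\sigma$ and $D\subseteq V$, let $\sigma^D$ be $\sigma$ with the variables of $D$ flipped. Given $\sigma$ and a constant $\gamma$, a clause of $F$ is {\bfseries weak} if fewer than $\gamma k$ of its literals are true under $\sigma$. The set $D$ {\bfseries repairs} a clause if it contains a variable whose literal in that clause is false under $\sigma$. It is {\bfseries thin} if $|C\cap D|<\gamma k$ for all $C\in F$. If $D$ is thin, then $\sigma^D$ satisfies all clauses that are not weak and all clauses repaired by $D$.

A {\bfseries resolution} refutation derives the empty clause from $F$ by resolution and weakening steps. Its size is its number of clauses, and its width is the length of its longest clause. It is {\bfseries treelike} if its derivation graph is a tree. In {\bfseries $d$-DNF resolution}, $\Res(d)$, the lines are DNFs with terms of at most $d$ literals. We allow any sound rule with at most two premises.

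Fix a field. A {\bfseries $d$-monomial} is a $0/1$-valued function on $\{0,1\}^V$ that is computed by a CNF with clauses of at most $d$ literals. The negation $m_C$ of a clause $C$ is a $1$-monomial. A {\bfseries $\PCR_d$ refutation} consists of a set $\M$ of $d$-monomials and a sequence of functions in the linear span of $\M$ that ends with the constant $1$. Each function in the sequence is one of the following:
\begin{itemize}
\item a monomial $m_C\in\M$ with $C\in F$,
\item a linear combination of earlier functions,
\item the product of an earlier function with a member of $\M$.
\end{itemize}
The size of the refutation is $|\M|$.

A refutation with $S$ monomials in polynomial calculus with resolution (PCR) \cite{ABRW} gives a $\PCR_1$ refutation of size at most $2S$: take for $\M$ its monomials and the literals by which it multiplies. A $\Res(d)$ refutation with $S$ lines gives a $\PCR_d$ refutation of size at most $4S$. Indeed, if $m_1,m_2$ are the negations of the premises of a step and $m_3$ is the negation of its conclusion, then $m_3=m_1m_3+m_2m_3-m_1m_3m_2$. Resolution is covered by the case $d=1$.

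Logarithms are binary, and $\tilde\Theta$ hides factors polynomial in $k$. For a sum $Z$ of independent indicator variables we use Hoeffding's inequality and the Chernoff bounds $\Pr[Z\le\mu/2]\le e^{-\mu/8}$ for $\mu\le\mathbb EZ$ and $\Pr[Z\ge2\mu]\le e^{-\mu/3}$ for $\mu\ge\mathbb EZ$. Our upper bounds rest on the following known result.

\begin{theorem}[\cite{CGH}, see also \cite{Scheder08}]\label{thm:known}
For fixed $\alpha\ge1$, the least number of variables of an unsatisfiable $\alpha$-intersecting $k$-CNF is $\mu_n=\tilde\Theta(2^{k/\alpha})$.
\end{theorem}

\section{Results}

We give three lower bounds. The first two have the optimal top exponent. The third holds for stronger proof systems and a larger class of formulas.

\begin{theorem}\label{thm:tree}
Fix $\alpha\ge1$ and $0<\eps<1$, and let $k$ be sufficiently large. Every treelike resolution refutation of an $\alpha$-intersecting $k$-CNF has size at least
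\[2^{2^{(1-\eps)k/\alpha}}.\]
\end{theorem}

\begin{theorem}\label{thm:res}
For all $\alpha\ge1$ and $0<\eps<1$ there is $\delta>0$ such that the following holds for sufficiently large $k$. Every resolution refutation of an $\alpha$-intersecting $k$-CNF with at most $2^{\delta k^2}$ clauses has
\[
\text{width at least }\ 2^{(1-\eps)k/\alpha}\qquad\text{and size at least }\ 2^{2^{(1-\eps)k/\alpha}}.
\]
\end{theorem}

The width is at most the number of variables. So Theorem~\ref{thm:res} says that, for these formulas, $\mu_n^{1-o(1)}$ variables must even occur together in a single line of the proof.

\begin{theorem}\label{thm:pcr}
Let $t\ge2$, $d\ge1$, $k$ and $q$ be integers with
\[q\ge\max\{k,2^d\}\qquad\text{and}\qquad q^{400dt^3}\le2^k.\]
Over any field, every $\PCR_d$ refutation of a $k$-CNF with $t$-codegree at most $q$ has size greater than $2^q$.
\end{theorem}

For fixed $t$, large $k$ and $d\le\sqrt{k/(400t^3)}$ we may take $q=\lfloor2^{k/(400dt^3)}\rfloor$. The case $t=2$ includes the formulas asserting that $\{1,\dots,n\}$ has a two-coloring with no monochromatic $k$-term arithmetic progression, whose $2$-codegree is at most $2k^2$. It also includes the corresponding formulas for combinatorial lines in $\{1,\dots,k\}^n$. For fixed $d$ their refutations have size $2^{2^{\Omega(k)}}$, however large $n$ is chosen.

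Together with Theorem~\ref{thm:known}, these bounds give the thresholds.

\begin{corollary}\label{cor}
Fix $\alpha$, $d$ and a field. The least size of a refutation of an unsatisfiable $\alpha$-intersecting $k$-CNF is
\begin{itemize}
\item $2^{2^{(1+o(1))k/\alpha}}$ in treelike resolution;
\item $2^{2^{(1+o(1))k/\alpha}}$ in resolution, among formulas with at most $2^{g(k)}$ clauses, for any $g$ with $g(k)=\omega(k)$ and $g(k)=o(k^2)$;
\item $2^{2^{\Theta(k)}}$ in resolution, $\Res(d)$, $\PCR$ and $\PCR_d$, among all formulas.
\end{itemize}
\end{corollary}

We do not know whether the size restriction in the second item can be removed, or whether its exponent is also correct for PCR.

\section{A Lower Bound for Treelike Resolution}

\begin{proof}[Proof of Theorem~\ref{thm:tree}]
A treelike refutation yields a decision tree, with no more leaves, in which every path from the root to a leaf falsifies a clause of $F$. Put
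\[
\gamma=\eps/4,\qquad b=\lceil4/\eps\rceil,\qquad L=\lceil2^{(1-\eps)k/\alpha}\rceil+1 .
\]
We build a random partial assignment, one variable per step. Call a clause \emph{critical} if it has no true literal and at least $(1-\gamma)k$ false ones.
\begin{itemize}
\item If there is a critical clause, take the first one and make a uniformly random unassigned literal of it true. This is a \emph{repair step}.
\item Otherwise no clause is falsified, so the current assignment leads in the tree to a query of an unassigned variable. Set this variable by a fair coin.
\end{itemize}
The process \emph{fails}, and stops, as soon as
\begin{enumerate}
\item[(i)] $L$ clauses have been critical, or
\item[(ii)] $b$ clauses with a common variable have been critical, or
\item[(iii)] some clause contains at least $\gamma k/2$ variables set in repair steps.
\end{enumerate}
Otherwise it stops after $L$ coins. There are at most $2L$ steps. While a clause is critical, only repair steps occur. Hence a clause that is about to be repaired has at least $\gamma k-1-\gamma k/2\ge\gamma k/3$ unassigned variables.

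We claim that the process fails with probability $o(1)$. Given this, fix the randomness of the repair steps so that at least $2^{L-1}$ coin sequences do not fail. Two such sequences enter different subtrees at their first differing coin. So the tree has at least $2^{L-1}$ leaves, as required.

Say that a clause is \emph{seen} when its $t$-th variable is assigned. Its \emph{name} is the set of steps at which its first $t$ variables are assigned. There are at most $(2L)^t$ names. A name determines its clause at the moment the clause is seen.

\emph{Events (i) and (ii).} Let $j\in\{1,b\}$. Suppose that $C_1,\dots,C_j$ all become critical and contain a variable $x$, and that $C_1$ is seen first. Encode them by the name of $C_1$, the position of $x$ in $C_1$, and, for each $i\ge2$, the steps at which the first $\alpha$ variables of $C_i$ other than $x$ are assigned. There are at most $k(2L)^{1+\alpha j}$ codes. The code identifies each $C_i$ by the time it is seen.

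Fix a code and put $\ell=\lceil(1-2\gamma)k\rceil$. Before each coin is tossed, charge it to the first identified $C_i$ that contains its variable and has fewer than $\ell$ charges, if there is one. Suppose that the code describes clauses as above. Between being seen and becoming critical, $C_i$ receives at least
\[(1-\gamma)k-(\gamma k/2+1)-t-j\alpha\ge\ell\]
coins on variables that lie in no other $C_{i'}$. So $j\ell$ coins are charged, and each falsifies its literal in the clause it is charged to. This has probability at most $2^{-j\ell}$. The expected number of such sets $\{C_1,\dots,C_j\}$ is therefore at most
\[k(2L)^{1+\alpha j}2^{-j\ell}=O\big(kL\,2^{-\eps kj/2}\big).\]
This is $o(L)$ for $j=1$ and $o(1)$ for $j=b$. By Markov's inequality, (i) and (ii) have probability $o(1)$.

\emph{Event (iii).} Fix a name, let $C$ be its clause, and let $Z$ count the repair steps that set a variable of $C$ after $C$ is seen. The repair of a clause $C'$ does so with conditional probability at most $3|C\cap C'|/(\gamma k)$. Each clause is repaired at most once, and each variable lies in fewer than $b$ repaired clauses. So these conditional probabilities always sum to at most $3b/\gamma$. With $\lambda=2^{8/\gamma}$, the usual exponential supermartingale gives $\mathbb E\lambda^Z\le e^{3b\lambda/\gamma}=O(1)$. Hence $\Pr[Z\ge\gamma k/2-t]=O(2^{-4k})$. There are $O(4^k)$ names, so (iii) has probability $o(1)$ as well.
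\end{proof}

\section{Loose Families and Dispersed Sets}\label{sec:loose}

A general resolution proof can forget a variable and query it again, so fresh coins no longer work. We use one fixed assignment $\sigma$ instead. This section prepares the tools for keeping the set of flips under control.

Fix $\alpha$ and $\eps$. Let $F$ be an $\alpha$-intersecting $k$-CNF with at most $2^{\delta k^2}$ clauses, where $\delta\le1/2$ is sufficiently small in terms of $\alpha$ and $\eps$, and $k$ is large. Choose $0<\gamma<1/8$ so that $\gamma$ plus its binary entropy is at most $\eps/4$. Put
\[W=2^{(1-\eps/2)k/\alpha},\qquad\text{so that } W^t\le4^k.\]
A family of clauses is {\bfseries loose} if it can be ordered so that each clause has at most $\gamma k$ variables in the union of its predecessors. For uniformly random $\sigma$ and a fixed loose family of $r$ clauses, exposing the clauses in this order gives
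\begin{equation}\label{eq:weak}
\Pr[\text{all $r$ clauses are weak}]\le2^{-(1-\eps/4)kr}.
\end{equation}
Although $F$ need not expand, its weak clauses do.

\begin{lemma}\label{lem:loose}
With probability $1-o(1)$, every family of at most $W$ weak clauses is loose.
\end{lemma}

\begin{proof}
Let $\J$ be a minimal family of weak clauses that is not loose, and suppose that $r=|\J|\le W$. Each $C\in\J$ has more than $\gamma k$ variables in other members, since otherwise $C$ could be placed last. A minimal set of other members covering these variables has size at least $\gamma k/\alpha$, and each of its members covers a variable of $C$ that the others miss.

Select each member of $\J$ independently with probability $p=16t\alpha/(\gamma k)$, and let $X$ be the union of the selected clauses. By the Chernoff bound, a given $C\in\J$ lies outside $\Gamma(X)$ with probability at most $e^{-2t}<1/8$. By Markov's inequality there is a selection of at most $2pr$ clauses for which $\Gamma(X)$ contains $r'=\lceil r/2\rceil$ members of $\J$. Since $r'<r$, these members form a loose family.

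We take a union bound over $r$, the selected clauses, and the loose family inside $\Gamma(X)$. Since $|\Gamma(X)|\le(kr)^t$ and $r^\alpha\le2^{(1-\eps/2)k}$, the probability that $\J$ exists is at most
\[
\sum_{r\le W}(|F|+1)^{2pr}\binom{(kr)^t}{r'}2^{-(1-\eps/4)kr'}
\le\sum_{r\le W}\Big(2^{O(\delta k)}\cdot2ek^t\cdot2^{-\eps k/4}\Big)^{r'} .
\]
This is $o(1)$ if $\delta$ is small enough.
\end{proof}

Next we define the weights. Put
\[
\lambda=2^{4/\gamma},\qquad h=\lceil k/\sqrt{\log k}\,\rceil,\qquad\Lambda=2\lambda^h=2^{o(k)},\qquad\theta=\lambda^\alpha4^k .
\]
For $D\subseteq V$ let
\[
\varphi(D)=\sum_{C\in\Gamma(D)}\lambda^{|C\cap D|},
\]
and let $\varphi_x(D)$ be the part of this sum that comes from clauses containing the variable $x$. For $i=0,1,2$ put $H_i(D)=\{x:\varphi_x(D)>\Lambda^i\theta\}$. These sets grow with $D$. Call $D$ {\bfseries dispersed} if every nonempty $D'\subseteq D$ has an element outside $H_2(D')$. Subsets of dispersed sets are dispersed.

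\begin{lemma}\label{lem:dispersed}
A dispersed set $D$ is thin and satisfies $|H_0(D)|\le k\Lambda^2|D|$.
\end{lemma}

\begin{proof}
Deleting $x$ from a set $D'$ lowers $\varphi$ by at most $\varphi_x(D')$. Deleting the elements of $D$ in a suitable order therefore shows $\varphi(D)\le\Lambda^2\theta|D|$. The bound on $|H_0(D)|$ follows from $\sum_x\varphi_x(D)=k\varphi(D)$.

Now let $D'=C\cap D$ have at least $t$ elements. Every $x\in D'$ has $\varphi_x(D')\ge\lambda^{|D'|}$, so $\lambda^{|D'|}\le\Lambda^2\theta$. Hence $|D'|\le2h+\alpha+\gamma(k+1)/2<\gamma k$.
\end{proof}

Repairing a clause enlarges $D$, which enlarges $H_1(D)$, which may call for further repairs. We describe such cascades without reference to $\sigma$. A {\bfseries run} from a set $U$ starts with a dispersed set $D_0\subseteq U$ and the list of all clauses in $\Gamma(U\cup H_1(D_0))$. Its $i$-th step has three parts.
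\begin{itemize}
\item Pick a clause that stands later in the list than all clauses picked before.
\item Add at most one of its variables to $D_{i-1}$, so that the resulting set $D_i$ is dispersed.
\item Append to the list the clauses of $\Gamma(U\cup H_1(D_i))$ that are not yet in it.
\end{itemize}
Clauses that enter the list together are arranged by a fixed order of $F$.

\begin{lemma}\label{lem:run}
With probability $1-o(1)$ the following holds for every nonempty $U$ with $k^2|U|\le W$. Every run from $U$ that picks only weak clauses has fewer than $k^2|U|$ steps.
\end{lemma}

\begin{proof}
Let $|U|=u$ and $r=k^2u$. Since $|V|\le k2^{\delta k^2}$, there are at most $(2|V|)^u\le2^r$ choices of $U$ and $D_0$. By Lemma~\ref{lem:dispersed}, during $r$ steps the list has length at most $M=(3k\Lambda^2r)^t$. A run is determined by its start, the \emph{set} of positions it picks, and one of $k+1$ options per step. So the number of runs with $r$ steps is at most
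\[2^r(eM/r)^r(k+1)^r\le\big(2^{o(k)}r^\alpha\big)^r\le2^{(1-\eps/2+o(1))kr}.\]
By Lemma~\ref{lem:loose} we need only consider runs whose clauses form a loose family. Now apply \eqref{eq:weak} and sum over $u$.
\end{proof}

\section{A Lower Bound for General Resolution}

We keep the setting of Section~\ref{sec:loose} and fix a $\sigma$ that satisfies Lemmas~\ref{lem:loose} and~\ref{lem:run}. Put $w=2^{(1-\eps)k/\alpha}$, so that $2^{o(k)}w\le W$.

A {\bfseries position} is a pair $(U,D)$ of sets of variables such that $D$ is dispersed and repairs every weak clause in $\Gamma(U\cup H_1(D))$. The pair $(\emptyset,\emptyset)$ is a position. In any position $D$ is thin, so $\sigma^D$ satisfies all clauses of $F$ contained in $U$. The next two lemmas let us remove variables from $U$ and add variables to it.

\begin{lemma}\label{lem:forget}
Let $(U',D')$ be a position and let $U\subseteq U'$ with $|U|\le w$. Then there is a position $(U,D)$ with $D\cap U=D'\cap U$ and $|D|\le(k^2+1)w$.
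\end{lemma}

\begin{proof}
If $U$ is empty, take $D=\emptyset$. Otherwise start a run from $U$ with $D_0=D'\cap U$. Always pick the next weak clause in the list and add a variable of $D'$ that repairs it. Such a variable exists because $U\cup H_1(D_i)\subseteq U'\cup H_1(D')$. By Lemma~\ref{lem:run}, no weak clause is left after fewer than $k^2|U|$ steps. Let $D$ be the last $D_i$.
\end{proof}

\begin{lemma}\label{lem:query}
Let $(U,D)$ be a position with $|U|\le w$ and $|D|\le(k^2+1)w$, and let $x\in V$. Then there is a set $E$ disjoint from $U$ such that $(U\cup\{x\},D\cup E)$ is a position.
\end{lemma}

\begin{proof}
The set $X=U\cup\{x\}\cup H_0(D)$ has size at most $2^{o(k)}w$. Let $\J$ consist of the weak clauses in $\Gamma(X)$ that $D$ does not repair. Applying Lemma~\ref{lem:run} to a run from $X$ in which all $D_i$ are empty gives $|\J|<k^2|X|$. So $|D|+k|\J|\le W$, and $\J$ is loose.

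Since $(U,D)$ is a position, each member of $\J$ has fewer than $t$ variables in $U\cup H_1(D)$. From each member remove these variables, the variables it shares with its predecessors, and the variables of its true literals. This leaves disjoint sets of size at least $k/2$. Form $E$ by choosing one variable uniformly and independently from each. Then $E$ repairs every member of $\J$.

A clause contains $h$ variables of $E$ with probability at most $\binom kh(2/k)^h\le2^h/h!$. At most $W^t\le4^k$ clauses have $t$ variables in the union of $\J$, and $4^k2^h/h!<1$. So we can fix $E$ with $|C\cap E|<h$ for all $C\in F$. Treating clauses inside and outside $\Gamma(D)$ separately, we get for every variable $y$
\[
\varphi_y(D\cup E)\le\lambda^h\varphi_y(D)+\lambda^{h+\alpha}4^k\le\Lambda\max\{\varphi_y(D),\theta\}.
\]
Hence $H_2(D\cup E)\subseteq H_1(D)$. This set is disjoint from $E$, so $D\cup E$ is dispersed. Also $H_1(D\cup E)\subseteq H_0(D)\subseteq X$, and $D\cup E$ repairs all weak clauses in $\Gamma(X)$.
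\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:res}]
\emph{Width.} Suppose that $F$ has a refutation of width at most $w$. We walk backwards from the empty clause. At a clause $A$ we keep a position $(U,D)$ such that $U$ is the variable set of $A$, $|D|\le(k^2+1)w$, and $\sigma^D$ falsifies $A$.

If $A$ is a resolvent on $x$, we first add $x$ by Lemma~\ref{lem:query}. In either kind of step, some premise of $A$ is now falsified and has all its variables in the current set. We move to this premise by Lemma~\ref{lem:forget}. The walk ends at a falsified clause of $F$ contained in $U$, which is impossible in a position.

\emph{Size.} Let $\delta_0$ be the constant just obtained for $\eps/3$ in place of $\eps$. Decrease $\delta$ so that $\delta\le\min\{\delta_0/4,\ \eps^2/(24\alpha)\}$. Put
\[k'=\lceil(1-\eps/3)k\rceil,\qquad w'=2^{(1-\eps/3)k'/\alpha},\qquad p=2^{-\eps k/(4\alpha)}.\]
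Suppose that $F$ has a refutation of size less than $2^{2^{(1-\eps)k/\alpha}}$. Independently with probability $p$, give each variable a uniformly random value.

A clause of $F$ keeps fewer than $k'$ unassigned variables with probability at most $2^kp^{\eps k/3}=o(1/|F|)$. A clause of the refutation with more than $w'$ literals stays unsatisfied with probability at most $e^{-pw'/2}$, where $pw'\ge2^{(1-11\eps/12)k/\alpha}$. So some restriction avoids all these events, and the restricted formula has a refutation of width at most $w'$.

Shrink each remaining clause of $F$ to exactly $k'$ literals. The result is an $\alpha$-intersecting $k'$-CNF with at most $2^{\delta_0k'^2}$ clauses. By weakening, it too has a refutation of width at most $w'$. This contradicts the first part.
\end{proof}

\section{Supports and Closed Sets}\label{sec:closed}

For formulas of arbitrary size the random restriction is no longer available. We replace it by a weight function built from the refutation itself.

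In this section and the next, $F,k,t,d,q$ are as in Theorem~\ref{thm:pcr}, and $\M$ is the monomial set of a supposed refutation with $|\M|\le2^q$. The other parameters are chosen anew:
\[\gamma=1/8,\qquad b=q^{5t},\qquad\theta=2^q.\]
The hypotheses give $q\ge k\ge400dt^3\ge3200$. The codegree bound gives
\begin{equation}\label{eq:count}
|\Gamma(X)|\le q|X|^t/2,\qquad|N(X)|\le q^2|X|^t .
\end{equation}
We first show that near a random assignment every monomial depends on few variables.

\begin{lemma}\label{lem:support}
There are sets $U_m\subseteq V$ for $m\in\M$, with $|U_m|\le q^{7td}$ and $U_{m_C}=C$ for $C\in F$, such that a random $\sigma$ has the following property with probability greater than $1/2$. For all $m\in\M$ and all $D$ with $|D\cap U_m|<2qb$ we have $m(\sigma^D)=m(\sigma^{D\cap U_m})$.
\end{lemma}

\begin{proof}
Represent $m$ by a set $G$ of clauses with at most $d$ literals, using $k$ unit clauses if $m=m_C$. A \emph{sunflower} is a set of clauses that contain a common subclause, the \emph{kernel}, and whose remaining parts, the \emph{petals}, have pairwise disjoint variable sets. Put $s=2^{d+2}qb$. Let $G'$ be a maximal subset of $G$ with no sunflower of $s+1$ clauses, and let $U_m$ be its variable set. Since $k\le s$, we have $U_{m_C}=C$.

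A maximal set of variable-disjoint clauses of $G'$ covers at most $ds$ variables. Every nonempty clause of $G'$ contains one of the at most $2ds$ literals on them. Induction on the clause length gives $|G'|\le(3ds)^d$. So both $|U_m|$ and the number of subclauses of members of $G'$ are at most $(6ds)^d\le(q^3b)^d\le q^{7td}$.

For every kernel of a sunflower of $s$ clauses in $G'$, fix one such sunflower. Its petals are falsified by $\sigma$ independently, each with probability at least $2^{-d}$. So fewer than $2qb$ of them are falsified with probability at most $e^{-qb/2}$. Over all $m$ and all kernels, the total failure probability is at most $2^qq^{7td}e^{-qb/2}<1/2$.

Suppose there is no failure, and let $|D\cap U_m|<2qb$. Then $\sigma^D$ falsifies a petal of each fixed sunflower. So if $\sigma^D$ satisfies $G'$, it satisfies all these kernels. By maximality, every clause of $G\setminus G'$ contains one of them. Thus $G$ and $G'$ agree at $\sigma^D$. They also agree at $\sigma^{D\cap U_m}$, and $G'$ depends only on $U_m$.
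\end{proof}

We call the sets $U_m$ {\bfseries supports}. They do not depend on $\sigma$. A {\bfseries window} is a union of $q^2$ supports, with repetition allowed. A {\bfseries chain} for a window $X$ is a sequence $C_1,C_2,\dots$ of clauses of $F$ such that, for all $i\ge0$,
\[
C_{i+1}\in\Gamma\big(N(X\cup N(Y_i))\big)\setminus\Gamma(Y_i),\qquad\text{where }Y_i=C_1\cup\dots\cup C_i .
\]
For $i<q^3$ we have $|Y_i|<q^4$, and hence $|N(Y_i)|<q^{4t+2}\le b$.

\begin{lemma}\label{lem:chain}
With probability greater than $1/2$, no window has a chain of $q^3$ weak clauses.
\end{lemma}

\begin{proof}
For $i<q^3$ we have $|X\cup N(Y_i)|\le q^{7td+3}$. By \eqref{eq:count}, $|N(X\cup N(Y_i))|\le q^{9t^2d}$, and there are at most $q^{10t^3d}\le2^{k/40}$ choices for $C_{i+1}$. This clause has at least $3k/4$ variables outside $Y_i$. Given $\sigma$ on $Y_i$, it is weak with probability at most $e^{-k/8}$ by Hoeffding's inequality. There are at most $2^{q^3}$ windows, so the failure probability is at most $(2\cdot2^{k/40}e^{-k/8})^{q^3}<1/2$.
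\end{proof}

Fix a $\sigma$ that satisfies both lemmas. For $D\subseteq V$ put
\[
\psi(D)=\sum_{m\in\M}2^{|U_m\cap D|/b},
\]
and let $\psi_x(D)$ be the part of this sum with $x\in U_m$. Adding at most $b$ variables to $D$ at most doubles each term. Call $D$ {\bfseries scattered} if every nonempty $D'\subseteq D$ has an element $x$ with $\psi_x(D')\le2\theta$. Subsets of scattered sets are scattered, and so is every set of at most $b$ variables.

\begin{lemma}\label{lem:scattered}
If $D$ is scattered, then $\psi(D)\le\theta(1+2|D|/b)$, and $|D\cap U_m|<2qb$ for all $m\in\M$.
\end{lemma}

\begin{proof}
Deleting $x$ from $D'$ lowers $\psi$ by $(1-2^{-1/b})\psi_x(D')\le\psi_x(D')/b$. Since $\psi(\emptyset)\le\theta$, the first claim follows by induction. Applied to a subset of $D\cap U_m$ of size $2qb$, it would give $2^{2q}\le2^q(1+4q)$, which is false.
\end{proof}

The variables {\bfseries protected} by a set $K\subseteq V$ are those in
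\[P(K)=N(K)\cup\{x:\psi_x(K)>\theta\}.\]
Call $K$ {\bfseries closed} if every weak clause in $\Gamma(P(K))$ is contained in $K$. Both $\emptyset$ and $V$ are closed. Since $P$ and $\Gamma$ are monotone, intersections of closed sets are closed. So every set $T$ has a least closed superset $\cl(T)$. Call $K$ {\bfseries small} if the weak clauses contained in $K$ cover at most $b$ variables.

The next lemma concerns all scattered subsets of two supports. There are too many of these for a direct union bound. The point is that their variables of large weight always fit into a window.

\begin{lemma}\label{lem:small}
Let $m,m'\in\M$, let $T\subseteq U_m\cup U_{m'}$ be scattered, and let $x\in U_{m'}$. Then $\cl(T\cup\{x\})$ is small.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:scattered}, $|T|<4qb$ and $\psi(T)\le9q\theta$. Let $H=\{y:\psi_y(T)>\theta/2\}$. Since $\sum_y\psi_y(T)\le q^{7td}\psi(T)$, we have
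\[|H|\le18q^{7td+1}\le q^{8td}\le2^{k/200}\le2^{q/200}.\]
Draw $q^2-2$ members of $\M$ independently, with probabilities proportional to their terms in $\psi(T)$. The support of one draw contains a given $y\in H$ with probability more than $1/(18q)$. So all draws miss $y$ with probability at most $e^{-q/20}$. By the union bound there is a window $X\supseteq U_m\cup U_{m'}\cup H$.

Take a maximal chain of weak clauses for $X$ and let $Y$ be its union. By Lemma~\ref{lem:chain}, $|N(Y)|<b$. Put $K=T\cup\{x\}\cup N(Y)$. Then $\psi_y(K)\le2\psi_y(T)$ for all $y$, so
\[P(K)\subseteq N(K)\cup H\subseteq N(X\cup N(Y)).\]
By maximality of the chain, every weak clause in $\Gamma(P(K))$ lies in $\Gamma(Y)$, and is therefore contained in $N(Y)$. So $K$ is closed and small, and it contains $\cl(T\cup\{x\})$.
\end{proof}

Let $\Omega(K)$ be the family of all thin, scattered sets $D\subseteq K$ that repair every weak clause contained in $K$. If $K_0\subseteq K$ and $D\in\Omega(K)$, then $D\cap K_0\in\Omega(K_0)$. In the other direction, one set of flips extends all members of $\Omega(K_0)$ at once.

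\begin{lemma}\label{lem:extend}
Let $K_0\subseteq K$, where $K_0$ is closed and $K$ is small. There is a set $E\subseteq K\setminus K_0$ such that $D\cup E\in\Omega(K)$ for every $D\in\Omega(K_0)$.
\end{lemma}

\begin{proof}
Let $B$ be the union of the weak clauses contained in $K$, so $|B|\le b$. Put each variable of $B\setminus P(K_0)$ into $E$ independently with probability $1/32$.

Consider a weak clause contained in $K$ but not in $K_0$. Since $K_0$ is closed, it has fewer than $t$ variables in $P(K_0)$. So at least $3k/4$ of its false literals are available, and $E$ fails to repair it with probability at most $e^{-3k/128}$. Also, any clause has more than $k/16$ variables in $E$ with probability at most $e^{-k/96}$. Both kinds of event concern only clauses in $\Gamma(B)$, and
\[|\Gamma(B)|\le q^{5t^2+1}\le q^{3t^3}\le2^{3k/400}\le e^{k/192}.\]
So we can fix an $E$ for which none of them occurs.

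Let $D\in\Omega(K_0)$. Then $D\cup E$ repairs every weak clause contained in $K$. A clause in $\Gamma(K_0)$ lies inside $P(K_0)$ and misses $E$. Any other clause has fewer than $t+k/16<k/8$ variables in $D\cup E$. So $D\cup E$ is thin. Finally, if $D'\subseteq D\cup E$ contains some $x\in E$, then
\[\psi_x(D')\le\psi_x(K_0\cup E)\le2\psi_x(K_0)\le2\theta.\]
So $D\cup E$ is scattered.
\end{proof}

\section{A Lower Bound for Polynomial Calculus}\label{sec:pcr}

We regard a function $f$ on assignments as the function $D\mapsto f(\sigma^D)$ on subsets of $V$. Let $z_T(D)$ be $1$ if $T\subseteq D$ and $0$ otherwise, and write $z_x$ for $z_{\{x\}}$. The functions $z_T$ form a basis. The coefficient of $z_T$ in $f$ is $\sum_{D\subseteq T}(-1)^{|T\setminus D|}f(D)$, and we say that $T$ \emph{occurs} in $f$ if it is nonzero. Lemmas~\ref{lem:support} and~\ref{lem:scattered} give:
\begin{equation}\label{eq:occur}
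\text{every scattered set that occurs in $m\in\M$ is a subset of $U_m$.}
\end{equation}

Fix a total order $\prec$ on the subsets of $V$ that extends strict inclusion. Let $I(K)$ be the ideal of functions that vanish at every $D$ with $D\cap K\in\Omega(K)$. Call $T$ \emph{$K$-standard} if $z_T$ is not congruent modulo $I(K)$ to a linear combination of functions $z_{T'}$ with $T'\prec T$. The $K$-standard sets index a basis of the quotient by $I(K)$. Let $R_Kf$ be the unique combination of these basis functions that is congruent to $f$. The map $R_K$ is linear with kernel $I(K)$.

\begin{lemma}\label{lem:reduce}
Let $K_0\subseteq K$, where $K_0$ is closed and $K$ is small. If $f$ depends only on $K_0$, then so does $R_{K_0}f$, and $R_Kf=R_{K_0}f$.
\end{lemma}

\begin{proof}
Let $g=R_{K_0}f$. The substitution $D\mapsto D\cap K_0$ fixes $f$, maps $I(K_0)$ into itself, and deletes from $g$ the terms $z_T$ with $T\not\subseteq K_0$. By uniqueness of $g$ there are no such terms.

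Since $I(K_0)\subseteq I(K)$, it remains to show that a $K_0$-standard set $T\subseteq K_0$ is $K$-standard. Suppose that $z_T-\sum_{T'\prec T}c_{T'}z_{T'}\in I(K)$. Take $E$ from Lemma~\ref{lem:extend} and substitute $D\mapsto(D\cap K_0)\cup E$. This maps $I(K)$ into $I(K_0)$ and fixes $z_T$. It sends $z_{T'}$ to $0$ or to $z_{T'\cap K_0}$, and $T'\cap K_0\preceq T'\prec T$. So $T$ is not $K_0$-standard.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pcr}]
Define a linear map $R$ by $Rz_T=R_{\cl(T)}z_T$. It has three properties.
\begin{enumerate}
\item[(a)] $R1=1$. Indeed, $\cl(\emptyset)=\emptyset$ and $\Omega(\emptyset)=\{\emptyset\}$, so $I(\emptyset)=\{0\}$.
\item[(b)] If $T$ is not scattered, then $Rz_T=0$. Indeed, no member of $\Omega(\cl(T))$ contains $T$.
\item[(c)] If $K$ is closed and small and $f$ depends only on $K$, then $Rf=R_Kf$, and this function depends only on $K$. This is Lemma~\ref{lem:reduce}, applied to each $z_T$ with $K_0=\cl(T)$.
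\end{enumerate}
We show that $Rf=0$ for every line $f$ of the refutation. This contradicts (a).

\emph{Clauses.} Let $f=m_C$. The set $U_{m_C}=C$ has at most $b$ elements and is thus scattered. By Lemma~\ref{lem:small}, $K=\cl(C)$ is small. For $D\in\Omega(K)$ the assignment $\sigma^D$ satisfies $C$, so $m_C\in I(K)$. By (c), $Rm_C=0$.

\emph{Linear combinations.} These are handled by the linearity of $R$.

\emph{Products.} Let $f$ be a line with $Rf=0$, and let $m'\in\M$. Call a function $g$ \emph{tame} if every scattered set that occurs in $g$ lies in $U_m\cup U_{m'}$ for some $m\in\M$. By \eqref{eq:occur}, $f$ is tame. If $g$ is tame and $x\in U_{m'}$, then $z_xg$ is tame, and we claim that
\begin{equation}\label{eq:mult}
R(z_xg)=R(z_x\,Rg).
\end{equation}
By linearity it suffices to check this for $z_T$, where $T$ occurs in $g$. If $T$ is not scattered, both sides vanish by (b). If $T$ is scattered, then $K=\cl(T\cup\{x\})$ is small by Lemma~\ref{lem:small}. By (c), the function $z_x(z_T-Rz_T)$ lies in $I(K)$ and depends only on $K$. By (c) again, $R$ maps it to $0$. This proves \eqref{eq:mult}.

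Applying \eqref{eq:mult} one variable at a time gives $R(z_{T'}f)=0$ for all $T'\subseteq U_{m'}$. By (b), the same holds for every $T'$ that is not scattered. By \eqref{eq:occur}, every set that occurs in $m'$ is of one of these two kinds. Hence $R(m'f)=0$.
\end{proof}

\section{Upper Bounds for the Thresholds}

\begin{proof}[Proof of Corollary~\ref{cor}]
By Theorem~\ref{thm:known} there is an unsatisfiable $\alpha$-intersecting $k$-CNF with $\mu_n=2^{(1+o(1))k/\alpha}$ variables. It has at most $\mu_n^{\alpha+1}=2^{O(k)}$ clauses. The complete decision tree on its variables gives a treelike resolution refutation of size $O(2^{\mu_n})$. All systems in the corollary simulate such a refutation with polynomial overhead. This gives the three upper bounds.

The first two lower bounds are Theorems~\ref{thm:tree} and~\ref{thm:res}. The third follows from Theorem~\ref{thm:pcr} with $t=\alpha+1$ and $q=\lfloor2^{k/(400dt^3)}\rfloor$, together with the simulations in the preliminaries.
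\end{proof}

\end{document}
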